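# For Most Large Underdetermined Systems of Equations, the Sparsest Near-Solution Can Be Approximated Efficiently Beyond the Breakdown Point of ℓ¹ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Phi$ be an $n$ by $m$ matrix whose columns are drawn uniformly from the unit sphere, with $n\le m\le An$. Donoho proved that, for most $\Phi$, the near-solution of $y\approx\Phi\alpha$ with least $\ell^1$ norm lies within $C\epsilon$ of every $\epsilon$-near-solution having fewer than $\rho n$ nonzeros. No such theorem can reach past $k_*(\Phi)$, the largest sparsity at which $\ell^1$ minimization recovers every vector from exact data.

We show that this is not the limit of efficient computation. For every $A>1$ there are $c,C>0$ and a deterministic decoder such that, for most $\Phi$ with $n<m\le An$, *the bound $C\epsilon$ holds for every $y$ and every near-solution with at most $k_*(\Phi)+cn$ nonzeros.* Nothing is assumed about supports, signs, amplitudes or noise. For square and nearly square systems the gain is explicit: $\ell^1$ minimization fails at $0.24n$ nonzeros, while our decoder handles $0.31n$.

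The decoder uses $O(\log(2+\|y\|_2/\epsilon))$ convex quadratic programs and eigendecompositions. The proof shows that null vectors which nearly defeat $\ell^1$ minimization have many small entries and no spikes, and that such vectors can be detected.

**Key Words and Phrases.** Underdetermined Linear Systems. Uniform Sparse Recovery. Strong Threshold. Spectral Methods. Gaussian Integration by Parts.

## 1 Introduction

The sparsest near-solution of a linear system is hard to find in general. For most large systems, convex optimization approximates it as long as it is sparse enough. This guarantee is uniform: one good matrix serves all right-hand sides, including those chosen with knowledge of the matrix. We ask whether the convex method marks the limit of tractable uniform recovery. At every aspect ratio, the answer is no.

### 1.1 Background

Consider
$$(P_{1,\epsilon})\qquad \min\|\alpha\|_1\ \text{ subject to }\ \|y-\Phi\alpha\|_2\le\epsilon .$$
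Donoho [1] found $\rho(A),C>0$ such that, for most $\Phi$, the solution is within $C\epsilon$ of any feasible $\alpha_0$ with $\|\alpha_0\|_0<\rho n$. Candès, Romberg and Tao [2] reached the same conclusion from restricted isometry.

The reach of this method is governed by the null space. Put
$$F_k(h)=\max_{|I|=k}\big(\|h_I\|_1-\|h_{I^c}\|_1\big),\qquad k_*(\Phi)=\max\{k:\ F_k(h)<0\ \text{ for all }0\ne h\in\ker\Phi\}.$$
Every $k$-sparse vector is the unique solution of its instance of $(P_{1,0})$ exactly when $k\le k_*(\Phi)$ [3, Chapter 4]. The ratio $k_*/n$ is the *strong threshold*. Donoho [4] and Stojnic [5] gave lower bounds for it, and Xu and Hassibi [6] studied stability below it. For nearly square systems it approaches the constant $0.239\ldots$ of Dwork, McSherry and Talwar [7]; see also [8].

The results that go further give up something else. Minimizing the $\ell^p$ quasi-norm with $p<1$ can do better [9], but requires the global solution of a nonconvex problem. Reweighted $\ell^1$ minimization [10] and message passing [11] improve the *weak* threshold, for random signals independent of the matrix. Spatial coupling [12] also changes the matrix. The uniform guarantees computed for greedy methods in [13] lie below the strong threshold. We know of no earlier efficient decoder that is proved to exceed the strong threshold on these matrices.

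### 1.2 This Paper

Our decoders see only $\Phi$ and $y$, and produce iterates $\alpha^{(0)},\alpha^{(1)},\dots$. Each round uses a number of strictly convex quadratic programs and eigendecompositions, of size at most $m$, that is bounded in terms of $A$. Call a decoder *stable at level $k$ with constant $C$* if
$$\|\alpha^{(j)}-\alpha_0\|_2\le C\big(\epsilon+2^{-j}\|y\|_2\big),\qquad j\ge0, \tag{1.1}$$
whenever $\|\alpha_0\|_0\le k$ and $\|y-\Phi\alpha_0\|_2\le\epsilon$. After $\log_2(2+\|y\|_2/\epsilon)$ rounds this is the bound of [1].

Section 2 treats square and nearly square systems, where we obtain stability at level $0.31n$. Section 3 treats all $n<m\le An$, where we obtain stability at level $k_*(\Phi)+c(A)n$. The comparison is with the true breakdown point of the given matrix. The result therefore exceeds every bound that could be proved for $(P_{1,\epsilon})$.

We do not claim that either level is optimal. The constant $c(A)$ from the proof is very small, and the number of subproblems per round is a large constant. Subproblems are taken to be solved exactly, as is usual in the analysis of $(P_{1,\epsilon})$.

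Several ingredients have precedents. Moving noise into the coefficient vector goes back to Wojtaszczyk [14]. Eigenvectors of matrices formed from selected rows are used in phase retrieval [15, 16]; in particular, [15] selects the smallest measurements. Outlying eigenvalues reveal corruption in robust estimation [17]. Gaussian integration by parts for Gibbs measures is standard in spin glass theory [18]. Near-maximizers of Gaussian fields are studied by perturbation in [19].

"With overwhelming probability" means with probability tending to one as $n\to\infty$. Unmarked norms are Euclidean or operator norms. Unless otherwise indicated, $c$ and $C$ depend only on $A$ and may change from line to line. Write $\operatorname{gw}(\mathcal N)=E\sup_{\theta\in\mathcal N}\langle g,\theta\rangle$ for Gaussian width and $N(\mathcal N,z)$ for covering numbers. We use the following facts [20, 21].

- **(G1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/2L^2}$. The distance to a set of measure at least $1/2$ exceeds $z$ with probability at most $e^{-z^2/2}$.
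- **(G2)** Let $M$ be a standard Gaussian $p$ by $q$ matrix and $\mathcal N\subset\mathbf S^{q-1}$. Each of the bounds $\sup_{\mathcal N}\|M\theta\|\le\sqrt p+\operatorname{gw}(\mathcal N)+z$ and $\min_{\|\theta\|=1}\|M\theta\|\ge\sqrt p-\sqrt q-z$ fails with probability at most $e^{-z^2/2}$.
- **(G3)** (Sudakov, Dudley.) For every $z>0$, $\ cz\sqrt{\log N(\mathcal N,z)}\le\operatorname{gw}(\mathcal N)\le C\int_0^\infty\sqrt{\log N(\mathcal N,u)}\,du$.

Throughout, $\Phi=GD^{-1}$, where $G$ has iid $N(0,1/n)$ entries and $D$ is the diagonal matrix of its column norms. By (G1), $\|D-\mathrm{Id}\|=o(1)$ with overwhelming probability. Taking $D=\mathrm{Id}$ in the proofs gives the same results for Gaussian matrices.

### 1.3 Potential Applications

Taking $\alpha_0$ in (1.1) to be the sparsest near-solution enlarges the class of combinatorial problems that have a tractable approximation. The error constant also remains bounded as the sparsity crosses $k_*$.

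There is a coding interpretation as well. Section 2 efficiently decodes a real Gaussian code of small fixed rate against any corruption of 31% of its symbols. Linear programming decoding stops at 23.9% [7].

## 2 The Case $n\le m\le(1+a)n$

We first record where $\ell^1$ minimization fails. The calculation is that of [7].

**Lemma 2.1** *If $n<m\le An$, then $k_*(\Phi)<0.24n$ with overwhelming probability. If $m=n$ and $C$ is fixed, then with overwhelming probability $(P_{1,\epsilon})$ violates the bound $C\epsilon$ for some $\alpha_0$ with at most $0.24n$ nonzeros.*

**Proof.** For standard normal $Z$, the event $|Z|>\sqrt{2\log2}$ carries half of $E|Z|$ and has probability $0.2390\ldots$. Let $k=\lfloor0.24n\rfloor$. By the law of large numbers, a uniformly oriented vector $g$ of norm $\sqrt n$ in dimension $n$ or $n+1$ has $F_k(g)\ge cn$ with overwhelming probability. The same then holds for $h=Dg$.

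If $m>n$, take $g$ in the kernel of the first $n+1$ columns of $G$. If $m=n$, take $g$ in the kernel of the first $n-1$ rows. Then $\epsilon=\|\Phi h\|$ is distributed as $|Z|$. Let $I$ attain $F_k(h)$, and set $\alpha_0=-h_I$, $y=\Phi\alpha_0$. The feasible point $\alpha_0+h$ has $\ell^1$ norm at most $\|\alpha_0\|_1-cn$. Every minimizer is therefore at distance at least $c\sqrt n$ from $\alpha_0$. QED

**Theorem 2.1** *There are absolute constants $a,C>0$ and a decoder with the following property. If $n\le m\le(1+a)n$, then with overwhelming probability the decoder is stable at level $0.31n$ with constant $C$.*

### 2.1 Proof Outline

Put $d=\lceil am\rceil$. Keep only the first $m-d\le n$ equations, written $y'\approx\Phi'\alpha$, and let $K=\ker\Phi'$. The first event we need is:

- $\Omega_n^1$: $\Phi'$ has a right inverse of norm at most $C$. Every $h\in K$ with $\|h\|=\sqrt m$ has at least $3n/4$ entries of modulus at least $b_0$, where $b_0>0$ is a constant.

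On this event the equations $\Phi'\alpha=y'$ have a solution
$$x=\alpha_0+w,\qquad\|w\|\le C\epsilon.$$
The decoder knows the affine space $x+K$ and must locate $x$ in it.

An *improver* takes a point $\alpha\in x+K$ and a scale $\lambda>0$, and returns a list of boundedly many points of $x+K$. It *succeeds at level $k$ with parameter $\omega$* if, whenever $\|\alpha_0\|_0\le k$ and $h=\alpha-x$ satisfies
$$\lambda\le\|h\|\le(1+\omega)\lambda,\qquad\|w\|\le\omega\|h\|, \tag{2.1}$$
some listed point is within $(1-\omega)\|h\|$ of $x$. By rescaling, it is enough to describe an improver for $\lambda=\sqrt m$.

**Lemma 2.2** *On $\Omega_n^1$, an improver that succeeds at level $k\le n/3$, with a sufficiently small constant parameter $\omega$, yields a decoder that is stable at level $k$.*

To build an improver, define
$$q(u)=\tfrac12u+\tfrac67(u^2-1),\qquad \psi(u)=\min\big\{\max(0,q(|u|)),\ 1+\min(0,q(-|u|))\big\}.$$
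The roots of $q$ are $3/4$ and $-4/3$, and $q>-1$. Hence $\psi(u)$ equals $0$, $q(|u|)$, $1+q(-|u|)$ and $1$ when $|u|$ lies in $[0,\frac34]$, $[\frac34,1]$, $[1,\frac43]$ and $[\frac43,\infty)$ respectively. In particular $\psi$ is Lipschitz.

Let $\phi$ be the standard normal density. The functions $u\phi$ and $(u^2-1)\phi$ have antiderivatives $-\phi$ and $-u\phi$, so
$$E\psi(Z)=P(|Z|>1)+\tfrac{16}7\phi(\tfrac34)-2\phi(1)-\tfrac97\phi(\tfrac43)=0.3108\ldots. \tag{2.2}$$

The other events, with $r$ a constant, are:

- $\Omega_n^2$: $\sum_i\psi(g_i)\ge0.3107m$ for every $g\in K$ with $\|g\|=\sqrt m$.
- $\Omega_n^3$: For every index set $T$, the quadratic form $u\mapsto\|u_T\|^2$ on $K$ has at most $r$ eigenvalues above $|T|/m+0.0001$.

Section 2.3 shows that all three events hold with overwhelming probability when $a$ is small. Assume that they hold.

Given $\alpha$, let $T=\{i:|\alpha_i|>3/4\}$ and $v=\operatorname{sgn}\alpha$. Consider the normalized projection of $v_T$ on $K$, if it is nonzero, and the top $r$ unit eigenvectors of $\|u_T\|^2$ on $K$. For each of these vectors $u$, list $\alpha\pm\gamma\sqrt m\,u$, where $\gamma=\min(0.0003,\sqrt{0.0002/r})$.

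Assume (2.1) with $\lambda=\sqrt m$. Let $I=\operatorname{supp}\alpha_0$ and $g=\sqrt m\,h/\|h\|$. Then $\|(\alpha-g)_{I^c}\|\le3\omega\sqrt m$. Put
$$Q(z,u)=q(u\operatorname{sgn}z)\,1_{\{|z|>3/4\}}.$$
The definition of $\psi$ gives $Q(z,u)\ge\psi(u)-1$ for all $z,u$. It also gives $Q(z,z)\ge\psi(z)$, and therefore
$$Q(z,u)\ge\psi(u)-C|z-u|(1+|z|+|u|).$$
Use the first bound on $I$, and the second, with Cauchy–Schwarz, on $I^c$. Since $|I|\le0.31m$, for small $\omega$ we get
$$\tfrac12\langle v_T,g\rangle+\tfrac67\big(\|g_T\|^2-|T|\big)=\sum_iQ(\alpha_i,g_i)\ge0.3107m-|I|-C\omega m\ge0.0005m.$$

So either $\langle v_T,g\rangle\ge0.0003m$ or $\|g_T\|^2\ge|T|+0.0003m$. In the second case, since all eigenvalues are at most one, $\Omega_n^3$ forces $g$ to have squared norm at least $0.0002m$ in the top $r$ eigenvectors.

In both cases one of our vectors, suitably signed, satisfies $\langle u,h\rangle\ge\langle u,g\rangle\ge\gamma\sqrt m$. Thus
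$$\|h-\gamma\sqrt m\,u\|^2\le\|h\|^2-\gamma^2m,$$
and the improver succeeds for all small $\omega$. Lemma 2.2 gives Theorem 2.1. QED

### 2.2 From Short Lists to a Decoder

**Proof of Lemma 2.2.** Let $\tau(\alpha)$ be the distance from $\alpha$ to the $\lfloor n/3\rfloor$-sparse vectors. It is computed by sorting. By $\Omega_n^1$, each $h\in K$ has distance at least $\|h\|/\Lambda$ from the $2\lfloor n/3\rfloor$-sparse vectors, where $\Lambda\ge1$ is a constant. For $h=\alpha-x$ this gives
$$\tau(\alpha)\le\|h\|+\|w\|,\qquad\|h\|\le\Lambda\big(\tau(\alpha)+\|w\|\big). \tag{2.3}$$

Suppose $\omega\le1/(2\Lambda)$ and $\|w\|<\omega\|h\|$. Then $\tau(\alpha)/2\le\|h\|\le2\Lambda\tau(\alpha)$. A geometric grid of ratio $1+\omega$ in this interval has bounded size and contains a $\lambda$ satisfying (2.1).

Define the children of $\alpha$ to be $\alpha$ itself and all points listed by the improver at the grid values. Fix $p$ with $(1-\omega)^p\le1/(2\Lambda)$. Some descendant in generation $p$ has error at most $\max(\|h\|/2\Lambda,\|w\|/\omega)$.

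One round replaces $\alpha$ by the descendant in generation $p$ with least $\tau$. By (2.3), its error is at most $\|h\|/2+C\|w\|$. Start from the least-norm solution of $\Phi'\alpha=y'$. Its error is at most $C(\|y\|+\|w\|)$, again by (2.3). Iterating gives (1.1). QED

### 2.3 Control of Entries and Eigenvalues

The kernel of a Gaussian matrix is uniformly distributed. We may therefore write
$$K=\operatorname{Range}(DB), \tag{2.4}$$
where $B$ is a standard Gaussian $m$ by $d$ matrix. We denote by $B_T$ the submatrix with rows in $T$.

The bound on the right inverse follows from (G2). Also by (G2), with overwhelming probability every $g\in K$ of norm $\sqrt m$ is within $C\sqrt{am}$ of some $B\theta$ with $\|\theta\|=1$. Here and in the rest of this subsection, $C$ is independent of $a$.

If $f$ is $1$-Lipschitz, symmetrization and contraction [21] give
$$E\sup_{\|\theta\|=1}\Big|\sum_if((B\theta)_i)-mEf(Z)\Big|\le C\sqrt{md}.$$
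The supremum is $\sqrt m$-Lipschitz in $B$. Hence, with overwhelming probability, $m^{-1}\sum_i f(g_i)$ is within $C\sqrt a$ of $Ef(Z)$ for all such $g$.

Apply this to a multiple of $\psi$ and use (2.2) to get $\Omega_n^2$. Apply it to a multiple of the even ramp rising from $0$ at $1/4$ to $1$ at $0.3$. Since $P(|Z|>0.3)>0.76$, this completes $\Omega_n^1$ with $b_0=1/4$.

**Lemma 2.3** *Suppose all singular values of a standard Gaussian matrix lie in a given interval with probability at least $1/2$. The probability that $r$ of them lie at distance more than $z$ from this interval is at most $e^{-rz^2/2}$.*

**Proof.** The ordered vector of singular values is $1$-Lipschitz for the Frobenius norm. Such a matrix is therefore farther than $z\sqrt r$ from a set of measure at least $1/2$. Apply (G1). QED

Apply the lemma to $B_T$, with the interval $[0,\sqrt{|T|}+2\sqrt d]$, $z=\sqrt d$ and $r=\lceil2/a\rceil$. The failure probability, summed over $T$, is at most $2^me^{-m}$. So for each $T$, on a subspace of codimension at most $r$,
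$$\frac{\|B_T\theta\|^2}{\|B\theta\|^2}\le\Big(\frac{\sqrt{|T|}+3\sqrt d}{\sqrt m-2\sqrt d}\Big)^2\le\frac{|T|}m+C\sqrt a .$$
The Courant–Fischer theorem and $\|D-\mathrm{Id}\|=o(1)$ give $\Omega_n^3$ for small $a$. We now fix $a$.

## 3 The Case $n<m\le An$

**Theorem 3.1** *For each $A>1$ there are $c(A),C(A)>0$ and a decoder with the following property. If $n<m\le An$, then with overwhelming probability the decoder is stable at level*
$$k_*(\Phi)+c(A)\,n$$
*with constant $C(A)$.*

The decoder does not need to know $k_*(\Phi)$. For $m\le(1+a)n$ the theorem follows from Lemma 2.1 and Theorem 2.1, with any $c\le0.07$. From now on
$$(1+a)n<m\le An,\qquad \Phi'=\Phi,\qquad d=m-n.$$
Lemma 2.2 and the representation (2.4) still apply.

### 3.1 Proof Outline

Null vectors need no longer have approximately Gaussian entries. We will need information only about those that almost defeat $\ell^1$ minimization.

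For $s\in\{0,\pm1\}^m$ with support $I$, put
$$L_s(h)=\langle s,h\rangle-\|h_{I^c}\|_1 .$$
Thus $F_k$ is the maximum of $L_s$ over $|I|=k$. Call $(s,h)$ *$\eta$-critical* if $k=|I|\le n/3$, $h\in K$, and
$$\tfrac12\sqrt m\le\|h\|\le2\sqrt m,\qquad L_s(h)\ge-\eta m,\qquad F_k(u)\le\eta\sqrt m\|u\|\quad\text{for all }u\in K.$$

For $t>0$ write $\ell=\lfloor tn\rfloor$. Let $W_J$ be the space of vectors in $K$ supported in $J$. Besides $\Omega_n^1$ we use three events.

- $\Omega_n^4(t)$: For all $T\subset J$ with $|J|=n+\ell$ and $|T|=2\ell$:
  - (i) $\operatorname{dist}(u,W_J)\le\|u_{J^c}\|/\delta$ for all $u\in K$;
  - (ii) for each $\sigma\in\{\pm1\}^J$, some nonzero $u\in W_J$ has $\langle\sigma,u\rangle\ge\delta\sqrt m\|u\|$;
  - (iii) the form $\|u_T\|^2$ on $W_J$ has at most $r$ eigenvalues below $b_1t$.
- $\Omega_n^5(t)$: For every $\eta$-critical pair, at least $4\ell$ indices $i\notin I$ satisfy $t/C_1\le|h_i|\le C_1t$.
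- $\Omega_n^6(\mu)$: For every $\eta$-critical pair and every $U$ with $|U|\le\mu n$, we have $\|h_U\|^2\le C_1\mu^{2/5}m$.

The remaining subsections prove the following.

**Lemma 3.1** *There are $b_0,b_1,C_1>0$, depending only on $A$, with this property. For all sufficiently small $t,\mu>0$ there are $\delta=\delta(t)\in(0,1]$, $r=r(t)$ and $\eta=\eta(t,\mu)>0$ such that $\Omega_n^1$, $\Omega_n^4(t)$, $\Omega_n^5(t)$ and $\Omega_n^6(\mu)$ hold with overwhelming probability.*

We choose constants in the following order. First take $t$ small in terms of $A$. This fixes $\delta$, $r$ and
$$\gamma=\min\big(t^2,(10r)^{-1/2}\big).$$
Put $\mu_1=t^{11/4}$, and take $\mu_2$ small enough that $C_1\mu_2^{2/5}\le(\delta t)^2/2$. Take $\eta$ suitable for both $\mu_1$ and $\mu_2$, and assume the corresponding events. Next take $\zeta\le\eta$ small in terms of all of these. Finally set $\omega=\zeta^2$ and $c(A)=\omega^2/4$.

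Let $k=k_*+\lfloor c(A)n\rfloor$. By Lemma 2.1 we may assume $k\le n/3$. The definition of $k_*$ and Cauchy–Schwarz give
$$F_k(u)\le2\sqrt{c(A)n}\,\|u\|\le\omega\sqrt m\|u\|,\qquad u\in K. \tag{3.1}$$

**The improver.** Its input is $\alpha^\circ\in x+K$, at scale $\lambda=\sqrt m$.

1. Let $\alpha$ minimize $\|\alpha\|_1+\frac\zeta2\|\alpha-\alpha^\circ\|^2$ over $x+K$. Take a dual solution $v$, so that
$$\|v\|_\infty\le1,\qquad v_i\alpha_i=|\alpha_i|,\qquad v+\zeta(\alpha-\alpha^\circ)\perp K.$$
2. Let $J$ index the $n+\ell$ largest $|v_i|$. Let $T\subset J$ index the $2\ell$ smallest $|\alpha_i|$ in $J$.
3. Take the normalized projection of $v_T$ on $K$, if it is nonzero, and the bottom $r$ unit eigenvectors of $\|u_T\|^2$ on $W_J$. List $\alpha$, together with $\alpha\pm\gamma\sqrt m\,u$ for each of these vectors $u$.

Suppose $\|\alpha_0\|_0\le k$ and $h^\circ=\alpha^\circ-x$ satisfies (2.1). In particular $\|w\|_1\le2\omega m$. Put $h=\alpha-x$. Choose $s$ with support $I$ of size $k$ that equals $-\operatorname{sgn}\alpha_0$ on the support of $\alpha_0$.

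**Either the convex step succeeds or its error is critical.** Strong convexity gives the first inequality below. The second follows from $\|\alpha_0+h\|_1\ge\|\alpha_0\|_1-L_s(h)$:
$$\tfrac\zeta2\big(\|h\|^2+\|\alpha-\alpha^\circ\|^2-\|h^\circ\|^2\big)\le\|x\|_1-\|\alpha\|_1\le L_s(h)+4\omega m .$$
With (3.1) and $\omega=\zeta^2$, this implies
$$\|h\|^2+\|\alpha-\alpha^\circ\|^2\le(1+C\zeta)m,\qquad L_s(h)\ge-\zeta m. \tag{3.2}$$
If $\|h\|\le\sqrt m/2$, the listed point $\alpha$ is good enough. Otherwise $(s,h)$ is $\eta$-critical, as we now assume.

**The error is nearly supported in $J$.** By (3.2),
$$|\langle v,u\rangle|\le2\zeta\sqrt m\|u\|,\qquad u\in K. \tag{3.3}$$
For $i\notin I$ we have $\alpha_i=h_i+w_i$, so $v_ih_i\ge|h_i|-2|w_i|$. Taking $u=h$ in (3.3) gives
$$\sum_{i\in I}v_ih_i+\|h_{I^c}\|_1\le4\zeta m+4\omega m.$$
By (3.1), $\|h_I\|_1-\|h_{I^c}\|_1\le2\omega m$. Adding the two bounds,
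$$\sum_{i\in I}\big(|h_i|+v_ih_i\big)\le5\zeta m. \tag{3.4}$$
Every term in this sum is nonnegative.

Apply $\Omega_n^4$(ii) with $\sigma$ the signs of $v$ on $J$. By (3.3), the resulting $u$ has $\langle\sigma-v,u\rangle\ge(\delta/2)\sqrt m\|u\|$. So $|v_i|\le1-\delta/2$ for some $i\in J$, and hence for all $i\notin J$. It follows that $\alpha$ vanishes off $J$, so $h=-w$ on $J^c\setminus I$. On $J^c\cap I$ we use (3.4). Together these give
$$\|h_{J^c}\|_1\le11\zeta m/\delta. \tag{3.5}$$

**The entries of $\alpha$ on $T$ are small.** Consider the $4\ell$ indices supplied by $\Omega_n^5$. For small $\zeta$, at most $\ell$ of them lie outside $J$, by (3.5), and at most $\ell$ have $|w_i|>t$. Therefore $J$ contains $2\ell$ indices with $|\alpha_i|\le(C_1+1)t$, and this bound holds throughout $T$. Hence
$$\|h_{T\setminus I}\|_1\le\|\alpha_T\|_1+\|w\|_1\le Ct^2m.$$
Combining this with (3.4),
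$$\|h_T\|_1+\langle v_T,h\rangle\le Ct^2m. \tag{3.6}$$

**One listed direction is correlated with the error.** If $\langle v_T,h\rangle\le-t^2m$, the normalized projection $u$ of $v_T$ has $|\langle u,h\rangle|\ge t^2\sqrt m$.

Otherwise (3.6) gives $\|h_T\|_1\le Ct^2m$. For any index set $S$, separating the $\lfloor\mu_jn\rfloor$ largest entries and using $\Omega_n^6(\mu_j)$ yields
$$\|h_S\|^2\le C_1\mu_j^{2/5}m+\|h_S\|_1^2/\lfloor\mu_jn\rfloor,\qquad j=1,2.$$
Take $S=T$ with $j=1$, and $S=J^c$ with $j=2$. For small $\zeta$ we obtain
$$\|h_T\|^2\le Ct^{11/10}m,\qquad\|h_{J^c}\|\le\delta t\sqrt m.$$

Let $h'$ be the orthogonal projection of $h$ on $W_J$. By $\Omega_n^4$(i), $\|h-h'\|\le t\sqrt m$. So $\|h'\|^2\ge m/5$ and $\|h'_T\|^2\le Ct^{11/10}m$. By $\Omega_n^4$(iii), the part of $h'$ orthogonal to the bottom $r$ eigenvectors has squared norm at most $Ct^{1/10}m$. This $C$ depends only on $A$, so for small $t$ the bound is at most $m/10$. One of the bottom eigenvectors therefore satisfies
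$$|\langle u,h\rangle|=|\langle u,h'\rangle|\ge\sqrt{m/(10r)}.$$

In both cases, by (3.2), some listed point has squared error at most
$$\|h\|^2-\gamma^2m\le(1+C\zeta-\gamma^2)m\le(1-\omega)^2\|h^\circ\|^2 .$$
The improver succeeds at level $k$, and Lemma 2.2 gives Theorem 3.1. QED

### 3.2 Control of Submatrices

**Lemma 3.2** *With overwhelming probability, $c\sqrt m\le\|B\theta\|\le3\sqrt m$ for all unit $\theta$. Moreover, for each $\kappa>0$ there is $\delta>0$ such that, with overwhelming probability:*

*(i) if $Z$ is nonempty and $\big||Z|-d\big|\ge\kappa n$, all $\min(|Z|,d)$ singular values of $B_Z$ are at least $\delta\sqrt m$;*

*(ii) if $\sigma\in\{0,\pm1\}^m$ has zero set $Z$ with $|Z|\le d-\kappa n$, the projection of $B^T\sigma$ on $\ker B_Z$ has norm at least $\delta m$.*

**Proof.** The first claim is (G2). For a standard Gaussian $g\in\mathbf R^p$ with $p\le m$, the volume of the ball gives
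$$P(\|g\|\le z\sqrt m)\le(z\sqrt{em/p})^p\le e^{m/2}z^p.$$

For (i), transpose if necessary so that the matrix is $p$ by $q$ with $p\ge q+\kappa n$. Suppose its norm is at most $3\sqrt m$ and (i) fails. Then some point of a fixed $\delta$-net of $\mathbf S^{q-1}$ has image of norm at most $4\delta\sqrt m$. This has probability at most $(3/\delta)^qe^{m/2}(4\delta)^p\le C^m\delta^{\kappa n}$.

For (ii), condition on $B_Z$. The projection is $\|\sigma\|\ge\sqrt n$ times a standard Gaussian vector of dimension at least $\kappa n$. The failure probability is again at most $C^m\delta^{\kappa n}$. Sum over the at most $3^m$ choices and take $\delta$ small. QED

Apply (i) with $\kappa=1/5$ to the complement of the $\lceil3n/4\rceil$ largest entries of $B\theta$. This gives $b=b(A)>0$ such that
$$\#\{i:|(B\theta)_i|\ge b\}\ge3n/4\qquad\text{for all unit }\theta. \tag{3.7}$$
Together with (2.4), and (G2) for the right inverse, this proves $\Omega_n^1$.

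Now let $t<a$ and $Z=J^c$. Then $|Z|=d-\ell$ and $W_J=DB(\ker B_Z)$. Parts (i) and (ii) of Lemma 3.2, with $\kappa=t/2$, give the same parts of $\Omega_n^4$ after dividing $\delta$ by $5$.

For part (iii), condition on $B_Z$. The restriction of $B_T$ to $\ker B_Z$ is a standard Gaussian $2\ell$ by $\ell$ matrix. Apply Lemma 2.3 with the interval $[0.4\sqrt\ell,\infty)$, $z=0.2\sqrt\ell$ and $r=\lceil100A/t\rceil$. The failure probability, summed over $(J,T)$, is at most $3^me^{-0.02r\ell}\to0$. So $\|u_T\|^2\ge b_1t\|u\|^2$ on a subspace of $W_J$ of codimension at most $r$, as required.

### 3.3 Perturbing the Null Space Problem

To study critical pairs we perturb the maximization problem
$$f_k(B)=\max_{\|\theta\|=1}F_k(B\theta).$$
We show that two particular perturbations raise the expected maximum only to second order. Consequently, no near-maximizer can gain from them to first order.

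Fix $\varphi>0$. Choose a smooth, odd, nondecreasing function $\chi$ that vanishes on $[-\varphi/2,\varphi/2]$, equals $1$ on $[\varphi,\infty)$, and has $\chi'\le4/\varphi$. Put
$$V(u)=u\chi(u)-\chi'(u).$$
This function is even, vanishes on $[-\varphi/2,\varphi/2]$, and has bounded first and second derivatives.

Let $\Gamma$ be an independent standard Gaussian $d$ by $d$ matrix, and put $X(\theta)=\sqrt n\,\theta^T\Gamma\theta$. For unit $\theta$, and $s$ with support $I$ of size $k$, write $\xi=B\theta$ and
$$H_{\lambda,\nu}(\theta,s)=L_s(\xi)+\lambda\sum_{i\notin I}V(\xi_i)+\nu X(\theta).$$

**Lemma 3.3** *Fix $c_1=c_1(A)>0$. Uniformly over $c_1n\le k\le n/3$, for $0\le\lambda\le\lambda_0(A,\varphi)$ and $0\le\nu\le1$,*
$$E\max H_{\lambda,0}\le Ef_k+C_\varphi\lambda^2n+o(n),\qquad E\max H_{0,\nu}\le Ef_k+C\nu^2n+o(n).$$

**Proof.** Put the uniform probability measure on the pairs $(\theta,s)$, let $\beta=n$, and set
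$$p(\lambda,\nu)=\beta^{-1}E\log\int e^{\beta H_{\lambda,\nu}} .$$
The Lipschitz constant of $H$ in $\theta$ has expectation $O(n)$. A cap of radius $1/n$ has measure at least $(3n)^{-d}$, and there are at most $3^m$ choices of $s$. Hence $p=E\max H+O(\log n)$, and it suffices to bound the derivatives of $p$.

Let $[\,\cdot\,]$ denote the average over independent samples $(\theta,s)$ and $(\tilde\theta,\tilde s)$ from the density proportional to $e^{\beta H}$. Tildes refer to the second sample. Put $R=\langle\theta,\tilde\theta\rangle$ and
$$\sigma_i=\frac{\partial H}{\partial\xi_i}=\begin{cases}s_i,&i\in I,\\-\operatorname{sgn}\xi_i+\lambda V'(\xi_i),&i\notin I.\end{cases}$$
We require $\lambda_0\|V'\|_\infty\le1$.

We use two test vectors:
$$z=s\qquad\text{and}\qquad z=\big(-\chi(\xi_i)1_{\{i\notin I\}}\big)_i.$$
For both, $z_i\sigma_i\ge0$. Gaussian integration by parts in each row of $B$ gives
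$$E\Big[\sum_i\Big(\xi_iz_i-\frac{\partial z_i}{\partial\xi_i}\Big)\Big]=\beta E\big[\langle z,\sigma\rangle-R\langle z,\tilde\sigma\rangle\big]=\frac\beta2E[Y], \tag{3.8}$$
where, by symmetry of the two samples,
$$Y=(1-R)\big(\langle z,\sigma\rangle+\langle\tilde z,\tilde\sigma\rangle\big)+R\,\langle z-\tilde z,\sigma-\tilde\sigma\rangle .$$

Call a sample *regular* if $s_i\xi_i\ge-\varphi/4$ for every $i$. Flipping an offending $s_i$ raises $H$ by more than $\varphi/2$. So a sample is irregular with probability at most $me^{-\beta\varphi/2}$. For two regular samples and either test vector, we claim that
$$(z_i-\tilde z_i)(\sigma_i-\tilde\sigma_i)\ge-C_\varphi\lambda(\xi_i-\tilde\xi_i)^2. \tag{3.9}$$
Up to exchanging the samples, there are three cases.

- *Case $i\in I\cap\tilde I$.* The left side is a square or zero.
- *Case $i\notin I\cup\tilde I$.* The left side vanishes for the first test vector. For the second, the sign terms contribute a nonnegative amount, because $\chi$ is nondecreasing. The remaining term obeys (3.9), because $\chi$ and $V'$ are Lipschitz.
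- *Case $i\in I\setminus\tilde I$.* Here $\sigma_i-\tilde\sigma_i=s_i+\operatorname{sgn}\tilde\xi_i-\lambda V'(\tilde\xi_i)$, while $z_i-\tilde z_i$ is $s_i$ or $\chi(\tilde\xi_i)$. The product is nonnegative if $|\tilde\xi_i|\le\varphi/2$ or $s_i=\operatorname{sgn}\tilde\xi_i$. Otherwise it is at least $-\lambda\|V'\|_\infty$, and regularity gives $|\xi_i-\tilde\xi_i|\ge\varphi/4$.

This proves (3.9).

Replacing $(\tilde\theta,\tilde s)$ by its negative changes neither $Y$ nor regularity. In bounding $Y$ we may therefore suppose $R\ge0$. If $\|B\|\le3\sqrt m$, then $\|\xi-\tilde\xi\|^2\le18m(1-R)$. For regular samples we conclude that
$$Y\ge(1-|R|)\big(\langle z,\sigma\rangle+\langle\tilde z,\tilde\sigma\rangle-C_\varphi\lambda m\big). \tag{3.10}$$
Always $|Y|\le Cm$, and the excluded events are exponentially unlikely. They contribute $o(1)$ to (3.8).

Take $z=s$. Then $\langle z,\sigma\rangle=k$, and the left side of (3.8) is at most $\sqrt k\,E\|B\|\le2\sqrt{km}$. For small $\lambda_0$ the last factor in (3.10) is at least $k$. Thus
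$$\beta E[1-|R|]\le C. \tag{3.11}$$

Now take the second test vector. The left side of (3.8) is $-E[\sum_{i\notin I}V(\xi_i)]=-\partial_\lambda p$. By (3.10) and (3.11),
$$\partial_\lambda p\le C_\varphi\lambda n+o(1).$$

Finally, $X$ has covariance $nR^2$. Integration by parts in $\Gamma$, followed by (3.11), gives
$$\partial_\nu p=\beta\nu nE[1-R^2]\le C\nu n.$$
Integrating these two bounds proves the lemma. QED

### 3.4 Critical Vectors Have Many Small Entries

Call $(\theta,s)$ *$\eta$-extremal for $B$* if
$$\|\theta\|=1,\qquad k=|I|\le n/3,\qquad L_s(B\theta)\ge-\eta n,\qquad f_k(B)\le\eta n .$$
Suppose $(s,h)$ is $\eta$-critical. By Lemma 3.2, $h=\varrho DB\theta$ with $\|\theta\|=1$ and $1/C\le\varrho\le C$. The functions $L_s$ and $F_k$ are $1$-Lipschitz for the $\ell^1$ norm, so removing $D$ changes them by $o(n)$. Hence $(\theta,s)$ is $C\eta$-extremal. It therefore suffices to prove $\Omega_n^5$ and $\Omega_n^6$ for the vectors $B\theta$ of extremal pairs.

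By (3.7), at least $5n/12$ entries of $B\theta$ outside $I$ have modulus at least $b$. For an $\eta$-extremal pair with $\eta\le b/12$, this gives
$$bn/3\le\langle s,B\theta\rangle\le3\sqrt{km}.$$
So $k\ge c_1n$ for some $c_1=c_1(A)>0$, and Lemma 3.3 applies.

**Lemma 3.4** *For each $\varphi\in(0,b]$ there is $\eta>0$ such that, with overwhelming probability, every $\eta$-extremal pair satisfies*
$$\#\{i\notin I:\ \varphi/2\le|(B\theta)_i|\le\varphi\}\ge b\varphi n/12 .$$

**Proof.** Put $\lambda=\sqrt\eta\le\lambda_0$. Both $\max H_{\lambda,0}$ and $f_k$ are $2\sqrt m$-Lipschitz in $B$. By Lemma 3.3, (G1) and a union bound over $k$, with overwhelming probability
$$\max H_{\lambda,0}\le f_k(B)+C_\varphi\eta n\qquad\text{for all }c_1n\le k\le n/3.$$
Evaluating $H_{\lambda,0}$ at an extremal pair gives, for small $\eta$,
$$\sum_{i\notin I}V(\xi_i)\le(C_\varphi+2)\sqrt\eta\,n\le bn/12 .$$
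On the other hand,
$$V(u)\ge|u|1_{\{|u|\ge\varphi\}}-\frac4\varphi1_{\{\varphi/2\le|u|\le\varphi\}}.$$
The first term sums to at least $5bn/12$ over $I^c$. The claim follows. QED

Taking $\varphi=48t/b$ gives $\Omega_n^5(t)$.

### 3.5 Critical Vectors Have No Spikes

We first show that the set of near-maximizers,
$$\mathcal N_\Delta(B)=\{\theta\in\mathbf S^{d-1}:\ F_k(B\theta)\ge f_k(B)-\Delta n\},$$
is small.

**Lemma 3.5** *Fix $\Delta\in(0,1/2)$, and let $c_1n\le k\le n/3$. For large $n$, except with probability $2e^{-\Delta^2n/2A}$,*
$$\operatorname{gw}(\mathcal N_\Delta(B))\le C\sqrt{\Delta n}\,\log(1/\Delta).$$

**Proof.** Put $\nu=\sqrt\Delta$. Both $E_\Gamma\max H_{0,\nu}$ and $f_k$ are $\sqrt m$-Lipschitz in $B$. By Lemma 3.3 and (G1), outside an event of the stated probability their difference is at most $C\Delta n$. Restricting the maximum to $\mathcal N_\Delta$ gives
$$E_\Gamma\sup_{\theta\in\mathcal N_\Delta}\theta^T\Gamma\theta\le C\sqrt{\Delta n}.$$

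For unit vectors, $\|\theta\theta^T-\tilde\theta\tilde\theta^T\|_F\ge\min_\pm\|\theta\pm\tilde\theta\|$. Sudakov's inequality therefore gives
$$\log N(\mathcal N_\Delta,z)\le\log2+C\Delta n/z^2.$$
In Dudley's integral, use this bound for $z\ge\sqrt\Delta$ and the volume bound $d\log(3/z)$ for smaller $z$. QED

**Lemma 3.6** *Let $\mu>0$ be sufficiently small in terms of $A$, and let $\eta\le\mu$. With overwhelming probability,*
$$\|B_U\theta\|^2\le\mu^{2/5}n$$
*for every $\eta$-extremal pair $(\theta,s)$ and every $U$ with $|U|\le\mu n$.*

**Proof.** We may take $|U|=\lfloor\mu n\rfloor$. Let $\bar B$ be an independent copy of $B$. Form $B^U$ by replacing the rows of $B$ in $U$ with those of $\bar B$. Then $B^U$ is standard Gaussian and independent of $B_U$.

With overwhelming probability $\|B\|,\|\bar B\|\le3\sqrt m$. In that case, for all $U$ and all unit $\theta$,
$$|F_k(B^U\theta)-F_k(B\theta)|\le6\sqrt{A\mu}\,n .$$
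Put $\Delta=\sqrt\mu\log(1/\mu)$, which exceeds $2\eta+12\sqrt{A\mu}$ for small $\mu$. Every $\eta$-extremal $\theta$ then belongs to $\mathcal N_\Delta(B^U)$.

Fix $k$ and $U$. Apply Lemma 3.5 to $B^U$, and then (G2) to the independent matrix $B_U$. Except with probability $2e^{-\Delta^2n/2A}+e^{-\Delta n/2}$,
$$\sup_{\theta\in\mathcal N_\Delta(B^U)}\|B_U\theta\|\le\sqrt{\mu n}+C\sqrt{\Delta n}\log(1/\Delta)+\sqrt{\Delta n}\le\mu^{1/5}\sqrt n,$$
provided $\mu$ is small.

There are at most $n\exp(\mu n\log(eA/\mu))$ pairs $(k,U)$. Since $\Delta^2=\mu\log^2(1/\mu)$, the total failure probability tends to zero for small $\mu$. QED

This gives $\Omega_n^6(\mu)$ and completes the proof of Lemma 3.1.

## References

[1] D.L. Donoho (2006) For most large underdetermined systems of equations, the minimal ℓ¹-norm near-solution approximates the sparsest near-solution. *Comm. Pure Appl. Math.* **59**, 907–934.

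[2] E.J. Candès, J. Romberg and T. Tao (2006) Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* **59**, 1207–1223.

[3] S. Foucart and H. Rauhut (2013) *A Mathematical Introduction to Compressive Sensing.* Birkhäuser.

[4] D.L. Donoho (2006) High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. *Discrete Comput. Geom.* **35**.

[5] M. Stojnic (2013) Lifting ℓ₁-optimization strong and sectional thresholds. arXiv:1306.3770.

[6] W. Xu and B. Hassibi (2011) Precise stability phase transitions for ℓ₁ minimization: a unified geometric framework. *IEEE Trans. Inform. Theory* **57**.

[7] C. Dwork, F. McSherry and K. Talwar (2007) The price of privacy and the limits of LP decoding. *Proc. STOC.*

[8] S. Karmalkar and E. Price (2019) Compressed sensing with adversarial sparse noise via L1 regression. *Proc. SOSA.*

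[9] M. Wang, W. Xu and A. Tang (2011) On the performance of sparse recovery via ℓp-minimization (0 ≤ p ≤ 1). *IEEE Trans. Inform. Theory* **57**.

[10] M.A. Khajehnejad, W. Xu, A.S. Avestimehr and B. Hassibi (2015) Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. *IEEE Trans. Inform. Theory* **61**.

[11] D.L. Donoho, I. Johnstone and A. Montanari (2013) Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory* **59**.

[12] D.L. Donoho, A. Javanmard and A. Montanari (2013) Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inform. Theory* **59**.

[13] J.D. Blanchard, C. Cartis, J. Tanner and A. Thompson (2011) Phase transitions for greedy sparse approximation algorithms. *Appl. Comput. Harmon. Anal.* **30**.

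[14] P. Wojtaszczyk (2010) Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* **10**.

[15] P. Chen, A. Fannjiang and G.-R. Liu (2017) Phase retrieval by linear algebra. *SIAM J. Matrix Anal. Appl.* **38**.

[16] M. Mondelli and A. Montanari (2019) Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* **19**.

[17] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart (2016) Robust estimators in high dimensions without the computational intractability. *Proc. FOCS.*

[18] M. Talagrand (2011) *Mean Field Models for Spin Glasses.* Springer.

[19] J. Ding, R. Eldan and A. Zhai (2015) On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* **43**.

[20] K.R. Davidson and S.J. Szarek (2001) Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces, Vol. 1.* Elsevier.

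[21] R. Vershynin (2018) *High-Dimensional Probability.* Cambridge University Press.
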